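# Elementary Proofs for Age-Optimal ARQ and Hybrid ARQ Scheduling under a Transmission Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceran, Gündüz and György studied how to minimize the average age of information on a noisy link with instantaneous feedback and a limit on the average number of transmissions. For hybrid automatic repeat request (HARQ), they showed that some optimal policy is stationary, spends the whole budget, and mixes two deterministic Lagrangian-optimal policies that differ in at most one state. A short, self-contained proof is given here in their setting: the error probabilities are known, a fresh packet fails with probability strictly between zero and one, and the system starts at age one. The age is not truncated, and the number of retransmissions may be unbounded. The proof is a dimension count on the excursions of one Markov chain and uses no dynamic programming. For classical ARQ, their randomized threshold policy is obtained from two tail inequalities, with a necessary correction to its randomization probability.

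## I. Introduction

The *age of information* (AoI) measures how outdated a receiver's knowledge of a remote process is: it is the time since the freshest delivered sample was taken [2]. A source with an unreliable link and limited energy must decide in which slots to transmit. Under HARQ it must also decide what to transmit, because a repeated packet is more likely to be decoded but is older than a fresh one. Under classical ARQ repetition brings no advantage, and only the timing matters.

Ceran, Gündüz and György [1] formulated this problem as a constrained Markov decision process (CMDP) with countably many states and unbounded cost. Their main structural result [1, Theorem 1] describes an optimal HARQ policy, and [1, Theorem 2] gives a closed form for ARQ. We give simpler proofs for both protocols, in the model of [1] as restated in Section II.

- For HARQ, we prove every assertion of [1, Theorem 1]. A suitably chosen optimal state-action distribution has a space of perturbations of dimension at most two. The excursions from one randomizing state already span this space, so no other state can randomize.
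- For ARQ, we bound each tail of the age distribution from below and observe that one threshold policy meets all the bounds. This argument uses neither a Lagrange multiplier nor the HARQ theorem.
- We correct the coefficient in [1, Theorem 2]. It is the right weight for a single initial choice between two thresholds. Used at every visit to the threshold, as stated there, it is strictly suboptimal whenever the two thresholds differ.

### A. Related Work

The proof in [1] verifies five hypotheses and then applies the theory of Sennott [3], a countable-state counterpart of the Lagrangian method of Beutler and Ross [4]. Most of the work lies inside [3]. An optimality equation is established for each multiplier, limits of optimal policies are taken as the multiplier varies, and a further construction produces policies that differ in one state. None of these steps is needed below.

Our HARQ proof belongs to the other classical approach, which optimizes over state-action frequencies. Ross [5] bounded the number of randomizations by the number of constraints for finite models, and Borkar [6], [7] did so for countable ones. These are the closest earlier results; see also Altman and Shwartz [8]. In infinite models this approach usually identifies the extreme frequencies with deterministic policies and then applies Dubins' theorem [9].

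Several of our ingredients come from this literature. Lemma 1 is standard, and we include its proof. Splitting a policy at one state is a known device; see Feinberg and Rothblum [10]. Bounding the dimension of the two-sided perturbations is the basic-solution argument of linear programming, recently used for total-reward models in [11]. The simplification here is that one excursion identity gives both the single randomizing state and the Lagrangian optimality of the two components. No characterization of extreme points, representation theorem or infinite-dimensional duality is required. A short coupling supplies equality in the constraint. It quantifies the remark in [1] that an unconstrained source should not idle.

For ARQ, [1] proves a threshold structure by submodularity, optimizes the threshold, and returns to [3] to meet the constraint. Recent treatments of related erasure models use indexability [12] or discounted value functions [13]. Comparing entire age distributions is familiar from queueing models [14], but we are not aware of an earlier use of the argument of Section IV for this problem.

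## II. System Model and Problem Formulation

Time is slotted. The state $s=(\delta,r)$ consists of the age $\delta\ge1$ and the number $r$ of failed attempts of the stored packet, where $0\le r<\delta$ and $r\le r_{\max}\le\infty$. The system starts in $(1,0)$.

An attempt that follows $r$ failures of the same packet fails with probability $g(r)$. We write $p=g(0)$ and $q=1-p$, and assume $0<p<1$. The monotonicity of $g$ assumed in [1] will not be used.

In each slot the source idles ($\mathrm i$), sends a new packet ($\mathrm n$), or, if $r\ge1$, retransmits ($\mathrm x$). It learns the outcome before the next slot. The transition law $P$ of [1] from $(\delta,r)$ is as follows.

| Action | Next state |
|---|---|
| $\mathrm i$ | $(\delta+1,0)$ |
| $\mathrm n$ | $(1,0)$ with probability $q$, otherwise $(\delta+1,1)$ |
| $\mathrm x$ | $(r+1,0)$ with probability $1-g(r)$, otherwise $(\delta+1,r+1)$ |

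A counter that would exceed $r_{\max}$ is reset to zero. The proofs are unchanged if it is held at $r_{\max}$ instead, or if $\mathrm x$ is forbidden there.

A policy may use the whole past and private randomness. It is *stationary* if it draws each action from a fixed distribution $\pi(\cdot|s)$ determined by the current state. The state-action frequencies of a policy $\pi$ are

$$f^\pi_T(s,a)=\frac1T\sum_{t=1}^T\Pr(s_t=s,\ a_t=a).$$

For a vector $f$ indexed by the admissible state-action pairs, put

$$f(s)=\sum_a f(s,a),\qquad J(f)=\sum_{s=(\delta,r)}\delta f(s),\qquad C(f)=\sum_s\sum_{a\ne\mathrm i}f(s,a).$$

The average age and the transmission rate of $\pi$ are $J^\pi=\limsup_T J(f^\pi_T)$ and $C^\pi=\limsup_T C(f^\pi_T)$.

**Problem 1.** Given $C_{\max}\in(0,1]$, minimize $J^\pi$ over the *feasible* policies, that is, those with $C^\pi\le C_{\max}$.

For $\eta\ge0$, a policy is *$\eta$-optimal* if it minimizes the Lagrangian cost

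$$L^\pi_\eta=\liminf_{T\to\infty}\big(J(f^\pi_T)+\eta\,C(f^\pi_T)\big)$$

over all policies. The averages converge for the optimal policies constructed below, so the results also hold if this cost is defined by a limit or an upper limit.

## III. Flows and the Structure of an Optimal HARQ Policy

Call a summable vector $f$ *balanced* if

$$f(s')=\sum_{s,a}f(s,a)P(s'|s,a)\qquad\text{for all }s'. \tag{1}$$

A *flow* is a balanced probability vector with $J(f)<\infty$. A vector $f$ *follows* a stationary policy $\pi$ at $s$ if $f(s,a)=f(s)\pi(a|s)$ for all $a$. Every flow follows some stationary policy at all states.

For each $B<\infty$, the probability vectors with $J\le B$ form a compact subset of $\ell^1$. Indeed, finitely many pairs have age at most $N$, the others carry mass at most $B/N$, and $J$ is lower semicontinuous by Fatou's lemma. The functional $C$ and both sides of (1) are continuous on $\ell^1$.

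We use the following textbook facts about countable Markov chains [15, Ch. 1]. The support of a stationary distribution $\rho$ is a union of closed, positive recurrent classes. If it is a single class, then:

- the expected visit frequencies from any state of the class converge to $\rho$ (the *ergodic theorem*);
- for $s$ in the class, $\rho(s')/\rho(s)$ is the expected number of visits to $s'$ in an excursion from $s$ back to $s$, counting the start but not the end (the *cycle formula*).

The first lemma passes between policies and flows.

**Lemma 1.**

*(a) If $L^\pi_\eta<\infty$, some $\ell^1$-limit point $f$ of $(f^\pi_T)$ is a flow with $J(f)+\eta C(f)\le L^\pi_\eta$.*

*(b) If a flow $f$ follows a stationary policy $\pi$ at all states, then $\{s:f(s)>0\}$ is a single positive recurrent class of $\pi$, and it contains $(1,0)$. Moreover, $J(f^\pi_T)\to J(f)$ and $C(f^\pi_T)\to C(f)>0$.*

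*Proof.* See Appendix A. ∎

The second lemma concerns the trade-off curve

$$V(c)=\inf\{J(f): f\text{ is a flow with }C(f)=c\},\qquad 0<c\le1.$$

**Lemma 2.** *The function $V$ is finite and convex, and $V(c)\ge V(1)+q(1-c)$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *For every $C_{\max}\in(0,1]$ there exist $\eta^*>0$, $\mu\in[0,1]$, a state $s$, and deterministic stationary policies $\pi_1,\pi_2$ that agree outside $s$, with the following properties. Let $\pi^*$ be the stationary policy that agrees with them outside $s$, and in $s$ takes $\pi_1(s)$ with probability $\mu$ and $\pi_2(s)$ otherwise. Then $\pi^*$ solves Problem 1, $C^{\pi^*}=C_{\max}$, and $\pi^*,\pi_1,\pi_2$ are all $\eta^*$-optimal.*

*Proof.* Write $c=C_{\max}$.

*Step 1: the multiplier.* By Lemma 2, $V$ has a supporting line at $c$ with slope $-\eta^*\le-q$. For $c<1$ take any supporting line and evaluate it at $1$; for $c=1$ take $\eta^*=q$. Thus

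$$J(f)+\eta^*C(f)\ \ge\ L^*:=V(c)+\eta^*c\qquad\text{for every flow }f. \tag{2}$$

By Lemma 1(a), every policy has $L^\pi_{\eta^*}\ge L^*$. A feasible policy also has $L^\pi_{\eta^*}\le J^\pi+\eta^*c$, and hence $J^\pi\ge V(c)$.

*Step 2: the policy.* The flows with $C=c$ and $J=V(c)$ form a nonempty compact set $M$, by the compactness noted above. Choose $f\in M$ of largest $\ell^2$ norm. Set $\pi^*(a|s)=f(s,a)/f(s)$ where $f(s)>0$, and let $\pi^*$ take action $\mathrm n$ elsewhere. By Lemma 1(b) and Step 1, $\pi^*$ solves Problem 1, has rate $c$, and is $\eta^*$-optimal.

Let $D$ be the vector space of balanced real vectors $h$ such that $|h|$ is bounded coordinatewise by a constant multiple of $f$. We claim that

$$\dim D\le2. \tag{3}$$

Otherwise some nonzero $h\in D$ has total sum zero and $C(h)=0$. For small $\varepsilon>0$, both $f\pm\varepsilon h$ are flows of rate $c$. Their values of $J$ are at least $V(c)$ and average to $V(c)$, so both lie in $M$. Their squared norms average to $\|f\|_2^2+\varepsilon^2\|h\|_2^2$, contradicting the choice of $f$.

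*Step 3: excursions.* For a pair with $f(s,a)>0$, start in $s$, take action $a$, and then use $\pi^*$ until the first return to $s$. Let $e_{s,a}$ record the expected number of uses of each state-action pair before that return. Conditioning the cycle formula on the first action gives, for each $s$ with $f(s)>0$,

$$f=\sum_{a:\,f(s,a)>0}f(s,a)\,e_{s,a}. \tag{4}$$

A closed path enters each state as often as it leaves it, so $e_{s,a}$ is balanced. By (4) it belongs to $D$. By construction it follows $\pi^*$ outside $s$, while in $s$ it has mass $1$ on $a$ and none on the other actions.

If $\pi^*$ is deterministic, take $\pi_1=\pi_2=\pi^*$. Otherwise fix a state $s$ in which it randomizes. The vectors $e_{s,a}$ are linearly independent, as their coordinates in $s$ show. By (3) there are exactly two of them, $e_{s,a_1}$ and $e_{s,a_2}$, and they span $D$. Following $\pi^*$ is a linear condition, so *every* element of $D$ follows $\pi^*$ outside $s$. In particular, whenever $s'\ne s$ and $f(s',a')>0$,

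$$1=e_{s',a'}(s',a')=e_{s',a'}(s')\,\pi^*(a'|s')=\pi^*(a'|s').$$

Thus $\pi^*$ randomizes only in $s$, and only between $a_1$ and $a_2$.

Let $\mu=\pi^*(a_1|s)$, and let $\pi_j$ take $a_j$ in $s$ and agree with $\pi^*$ elsewhere. The vector $f_j=e_{s,a_j}/\|e_{s,a_j}\|_1$ is a flow that follows $\pi_j$ at all states. By (4), $f$ is a convex combination of $f_1$ and $f_2$ with positive weights. Since $f$ attains equality in (2), so do $f_1$ and $f_2$. By Lemma 1(b), $\pi_1$ and $\pi_2$ are $\eta^*$-optimal. ∎

## IV. Tail Bounds and the Optimal Policy for Classical ARQ

Classical ARQ is the case $r_{\max}=0$. The state is the age alone, and the actions are $\mathrm i$ and $\mathrm n$.

For an integer $m\ge1$ and $\nu\in[0,1]$, let $\pi_{m,\nu}$ idle when $\delta<m$, transmit with probability $\nu$ when $\delta=m$, and transmit when $\delta>m$. From one delivery to the next, it idles for $m-\nu$ slots and transmits for $1/q$ slots on average. By the renewal-reward theorem, its transmission rate exists as a limit and equals

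$$C^{\pi_{m,\nu}}=\frac{1}{1+q(m-\nu)}. \tag{5}$$

We compare policies through their long-run tails

$$F^\pi(k)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(\delta_t>k),\qquad k=0,1,\dots$$

The budget limits how often the age can be small, and the channel limits how fast its tail can decay. The next lemma says that $\pi_{m,\nu}$ attains both limits.

**Lemma 3.** *For every integer $m\ge1$ and every ARQ policy $\pi$,*

$$F^\pi(k)\ge\begin{cases}1-kqC^\pi,&0\le k\le m,\\ p^{k-m}(1-mqC^\pi),&k\ge m,\end{cases} \tag{6}$$

*and*

$$J^\pi\ge m+\frac1q-\Big(m+\frac{qm(m-1)}2\Big)C^\pi. \tag{7}$$

*Equality holds in (6) and (7) for $\pi=\pi_{m,\nu}$, for every $\nu\in[0,1]$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *For $C_{\max}\in(0,1]$, put*

$$\Delta=\frac{1/C_{\max}-p}{q},\qquad m=\lfloor\Delta\rfloor,\qquad \mu=m+1-\Delta.$$

*Under ARQ, $\pi_{m,\mu}$ solves Problem 1 and has rate $C_{\max}$. Its average age is the right side of (7) with $C^\pi=C_{\max}$. It also minimizes $F^\pi(k)$ over feasible policies for every $k$.*

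*Proof.* We have $\Delta\ge1$, and (5) gives the rate $1/(p+q\Delta)=C_{\max}$. The right sides of (6) and (7) are nonincreasing in $C^\pi$. Their values at $C_{\max}$ are therefore lower bounds for all feasible policies, and $\pi_{m,\mu}$ attains them. ∎

## V. The Mixing Coefficient and a Numerical Example

If $\Delta$ is an integer, $\pi_{m,\mu}$ is exactly the policy of [1, Theorem 2]. Otherwise, [1] uses $\pi_{m,\lambda}$, where $\lambda\in(0,1)$ is defined by

$$\lambda\,C^{\pi_{m,1}}+(1-\lambda)\,C^{\pi_{m,0}}=C_{\max}.$$

Suppose a coin of bias $\lambda$ is tossed once, to choose between $\pi_{m,1}$ and $\pi_{m,0}$ forever. The resulting policy has rate $C_{\max}$. It is optimal, because both components attain the affine bound (7).

The stationary policy $\pi_{m,\lambda}$ is not optimal. The rate (5) is strictly convex in $\nu$, so $C^{\pi_{m,\lambda}}<C_{\max}$, and (7) then gives a strictly larger age. For example, $p=1/2$ and $C_{\max}=4/5$ give $\Delta=3/2$, $m=1$, and the following values.

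| Probability of transmitting at age 1 | Rate | Average age |
|---|---|---|
| $\lambda=2/5$, as in [1] | $10/13$ | $29/13\approx2.231$ |
| $\mu=1/2$, as in Theorem 2 | $4/5$ | $11/5=2.2$ |

Identity (4) explains the difference. If $\tau_j=\|e_{s,a_j}\|_1$ is the mean length of an excursion beginning with $a_j$, the weight of $f_1$ in $f$ is

$$\frac{\mu\tau_1}{\mu\tau_1+(1-\mu)\tau_2}.$$

Linear interpolation of the rates determines this share of time, which in general differs from the probability $\mu$ used at each visit. The statement of [1, Theorem 1] asserts only that a suitable $\mu$ exists, and is unaffected.

## VI. Conclusions

In the model of [1], the structure of an optimal HARQ policy follows from a supporting line, a dimension count and the cycle formula. For ARQ, two tail inequalities identify an optimal policy and its exact randomization probability. They also show that this policy minimizes every long-run tail of the age among feasible policies. Neither argument needs a Bellman equation.

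## Appendix

### A. Proof of Lemma 1

(a) Take a sequence of horizons along which the lower limit defining $L^\pi_\eta$ is attained. Along it $J(f^\pi_T)$ is bounded, so a subsequence converges in $\ell^1$ to a probability vector $f$. For $f^\pi_T$, the two sides of (1) are the averages of $\Pr(s_t=s')$ over $1\le t\le T$ and over $2\le t\le T+1$. They differ by at most $1/T$, so $f$ is balanced. Lower semicontinuity of $J$ and continuity of $C$ give the inequality.

(b) By (1), $s\mapsto f(s)$ is a stationary distribution for $\pi$, so its support is a union of closed, positive recurrent classes. Each class uses action $\mathrm n$ somewhere. Otherwise at most one further packet could be delivered, and the age would tend to infinity. As $q>0$, each class contains $s_1=(1,0)$. Hence there is only one class, and $C(f)>0$.

The ergodic theorem gives $f^\pi_T\to f$ coordinatewise. The initial distribution is at most $f(\cdot)/f(s_1)$, and stationarity preserves this bound at all times. Thus $f^\pi_T\le f/f(s_1)$, and dominated convergence applies to $J$ and $C$. ∎

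### B. Proof of Lemma 2

Sending a new packet independently with probability $c$ in each slot, and idling otherwise, gives $C(f^\pi_T)=c$ and $\mathbb E[\delta_t]\le1/(qc)$. Lemma 1(a) with $\eta=0$ then shows that $V(c)<\infty$. Convexity holds because the flows form a convex set on which $J$ and $C$ are linear.

Let $f$ be a flow of rate $c$, and let $\pi$ be a stationary policy that it follows. Define a policy $\pi'$ that runs a simulated copy of $\pi$. When the copy transmits, $\pi'$ takes the same action and passes the outcome to the copy. When the copy idles, $\pi'$ sends a new packet and withholds the outcome.

Write $(\delta_t,r_t)$ for the simulated state and $(\delta'_t,r'_t)$ for the real one. Induction using the transition table shows that $\delta'_t\le\delta_t$, and that $r'_t=r_t$ whenever $r_t\ge1$. Every requested retransmission is therefore available and has the correct error probability, so the copy has the law of $\pi$.

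If the copy idles in slot $t$, then $\delta_{t+1}\ge2$, while $\delta'_{t+1}=1$ with probability $q$. By Lemma 1(b), it follows that $J^{\pi'}\le J(f)-q(1-c)$. Since $\pi'$ never idles, Lemma 1(a) with $\eta=0$ gives $V(1)\le J^{\pi'}$. Taking the infimum over $f$ proves the inequality. ∎

### C. Proof of Lemma 3

For $t>k$, we have $\delta_t\le k$ exactly when one of the preceding $k$ slots carries a delivery. The union bound gives

$$\Pr(\delta_t>k)\ge1-q\sum_{j=1}^k\Pr(a_{t-j}=\mathrm n). \tag{8}$$

Under either action the age increases with probability at least $p$, so

$$\Pr(\delta_{t+1}>k+1)\ge p\,\Pr(\delta_t>k). \tag{9}$$

Averaging over $t$ yields $F^\pi(k)\ge1-kqC^\pi$ and $F^\pi(k+1)\ge pF^\pi(k)$, which imply (6). Since $\mathbb E[\delta_t]=\sum_{k\ge0}\Pr(\delta_t>k)$, Fatou's lemma gives $J^\pi\ge\sum_kF^\pi(k)$. Summing (6) now gives (7).

Under $\pi_{m,\nu}$, deliveries are at least $m$ slots apart, so (8) is an equality for $k\le m$. The policy transmits at every age above $m$, so (9) is an equality for $k\ge m$. Its rate exists as a limit, so the averages defining $F^\pi(k)$ converge to the right side of (6). Finally, $\Pr(\delta_t>k)\le p^{k-m}$ for all $t$ and all $k\ge m$, and dominated convergence gives equality in (7). ∎
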